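\documentclass[aps,prb,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\begin{document}

\title{Exact Level Correlations for Nonrandom Pairing in the Symmetry Classes $C$ and $D$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $n$-level correlation functions of the superconducting symmetry classes $C$ and $D$ were obtained by Altland and Zirnbauer for a Gaussian pairing field as strong as the normal matrix elements. Here they are calculated for a chaotic dot whose coupling to the superconductor is not random. In the Andreev map the dot is a Haar unitary matrix of even size $N$, and the contact is an arbitrary deterministic element of the compact symplectic or special orthogonal group. For this model all large-$N$ limits of the level statistics at zero quasienergy are determined. The Altland-Zirnbauer statistics arises if and only if the sum of the Andreev reflection probabilities diverges. Every other limit has Pfaffian correlation functions with an explicit kernel, which depends on the individual probabilities (and is read with a cutoff if at most one channel is coupled). The same limits are obtained for Bogoliubov-deGennes Hamiltonians with a GUE normal block, a deterministic contact of fixed rank, and Gaussian pairing of the order of the level spacing. If the contact modes are Haar distributed, the normal block may also be a complex Wigner matrix with subgaussian entries. The time-reversal invariant classes are not treated.
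\end{abstract}
\maketitle

\section{Introduction}

Dyson's three ensembles \cite{dyson} describe spectra that are statistically invariant under shifts of the energy. A superconductor destroys this invariance by singling out the chemical potential. Altland and Zirnbauer \cite{az96,az} showed that four further symmetry classes then appear, and the resulting list of ten was later proved to be complete \cite{hhz}. For the two classes without time-reversal symmetry, $C$ and $D$, Ref.~\cite{az} identifies the levels with free fermions on a half line and obtains
\begin{equation}
R_n^0(\omega_1,\dots,\omega_n)=\det[\Psi(\omega_i,\omega_j)]_{i,j\le n},\qquad
\Psi(\omega,\omega')=2\int_0^1u_x(\omega)u_x(\omega')\,dx .
\label{AZ}
\end{equation}
Here $\omega$ is the energy in units of the level spacing, and
\[
u_x(\omega)=\sin\pi x\omega\quad(C),\qquad u_x(\omega)=\cos\pi x\omega\quad(D).
\]
The same functions describe Haar distributed symplectic and special orthogonal matrices near the eigenvalue $1$ \cite{ks}.

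Formula (\ref{AZ}) rests on a maximum-entropy postulate: the pairing field is a Gaussian random matrix with the same variance as the normal Hamiltonian. In a quantum dot, however, it is the motion inside the dot that is chaotic. The contact to the superconductor is a fixed scatterer, which may have few channels and may be weak. The open problems listed in Ref.~\cite{az} include the case of unequal variances and the nonrandom magnitude of the pairing field.

The closest earlier work is that of Frahm, Brouwer, Melsen and Beenakker \cite{fbmb}, reviewed in \cite{been}. Starting from a GUE dot, they calculated the mean density of levels in class $C$ as a function of one parameter, the Andreev conductance, and gave a physical derivation of the class $C$ ensemble at strong coupling. Exact results also exist for several Gaussian crossovers. These include the orthogonal-unitary and symplectic-unitary transitions at a hard edge \cite{fnh}, transitions among the superconducting classes \cite{kt,koziy}, and the transitions between the GUE and the chiral GUE \cite{kk} and between the chiral GOE and antisymmetric matrices \cite{akmv}. We know of no calculation of the $n$-level functions for a given deterministic contact in class $C$ or $D$.

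In the present paper that calculation is carried out. The contact enters only through the function
\begin{equation}
w(x)=e^{-\gamma(x^2-1)/2}\prod_{a\ge1}\bigl(1-r_a+r_ax^2\bigr)^{-1/2},\qquad x>0,
\label{w}
\end{equation}
where the $r_a$ are the Andreev reflection probabilities of the channels and $\gamma$ collects infinitely many infinitely weak channels. We study two models. For the Andreev map with a Haar distributed dot of even size, the contact may depend on the size in any way. We find all limits, and prove that (\ref{AZ}) holds exactly when the total Andreev probability diverges (Theorem 1). For Hamiltonians we treat a contact of fixed rank together with Gaussian pairing on the scale of the level spacing (Theorem 2). This includes the crossover regime of the unequal-variance problem in classes $C$ and $D$.

The method extends the Fermi-gas picture of Ref.~\cite{az}. The Haar ensemble is the ground state of the gas. A deterministic contact admixes excited states, whose amplitudes are spherical functions of a symmetric space. For a fixed number of channels their asymptotics is a theorem of Okounkov and Olshanski \cite{oo}. We extend it to arbitrary contacts, and then sum all excitations into a Pfaffian.

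The paper is organized as follows. The models are defined in Sec.~\ref{sec:rme}, and the results are stated in Sec.~\ref{sec:spec}. The expansion in excited states is set up in Sec.~\ref{sec:gas}. Its amplitudes are evaluated in Sec.~\ref{sec:sph} and summed in Sec.~\ref{sec:sum}. Hamiltonians are treated in Sec.~\ref{sec:ham} and the Appendix, and Sec.~\ref{sec:conc} concludes.

\section{Random-Matrix Ensembles}
\label{sec:rme}

\subsection{Symmetry Classes}

Put $\epsilon=1$ for class $C$ and $\epsilon=-1$ for class $D$. A BdG matrix is a $2N\times2N$ matrix
\[
\mathcal H=\begin{pmatrix}a&b\\ b^\dagger&-a^{\rm T}\end{pmatrix},\qquad a=a^\dagger,\quad b^{\rm T}=\epsilon b .
\]
In class $C$ this is the Hamiltonian of one spin sector. The matrices $e^{i\mathcal H}$ form a compact group $G_N$, isomorphic to ${\rm Sp}(2N)$ or ${\rm SO}(2N)$ respectively. We write $\hat V=\diag(V,\bar V)$ for any matrix $V$, and $\sigma_z=\diag(1,-1)$. The matrices $\hat U$ with $U\in{\rm U}(N)$ form the charge-conserving subgroup of $G_N$.

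The \emph{Andreev probabilities} $r_1\ge\dots\ge r_N$ of $g\in G_N$ are the squared singular values of its off-diagonal block. In class $D$ the nonzero ones come in equal pairs.

\subsection{The Andreev Map}

Let $N$ be even, let $g_N\in G_N$ be deterministic, and let $U$ be Haar distributed on ${\rm U}(N)$. One passage through the dot followed by one reflection from the contact is described by
\begin{equation}
F=g_N\hat U .
\label{map}
\end{equation}
This is the random-matrix version of the Andreev map of Ref.~\cite{jsb}. The eigenvalues of $F$ are $e^{\pm i\theta_j}$ with $\theta_1,\dots,\theta_N\in[0,\pi]$, and its \emph{levels} are $\omega_j=N\theta_j/\pi$. We denote the Andreev probabilities of $g_N$ by $r_a^{(N)}$ and their sum by $\Gamma_N$.

\subsection{The Hamiltonian}

Let $h$ be a random Hermitian $N\times N$ matrix with eigenvalues $E_j$, and fix a chemical potential $\mu$. We assume that there are constants $\kappa\in\mathbb R$ and $\nu>0$ with the following properties.

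\smallskip\noindent
(H1) The points $2N\nu(E_j-\mu)$ converge in law to the GUE sine process of density $1/2$.

\smallskip\noindent
(H2) For every $\delta>0$,
$\displaystyle\lim_{y\to\infty}\limsup_{N\to\infty}\mathbb P\bigl(|N^{-1}\Tr(h-\mu-iy/N)^{-1}-\kappa-i\pi\nu|>\delta\bigr)=0$.

\smallskip\noindent
Both hold for the GUE. More generally they hold for complex Wigner matrices whose off-diagonal entries have independent, identically distributed real and imaginary parts, with $\sqrt N h_{jk}$ centered, subgaussian and of unit variance. Here $|\mu|<2$, $\kappa=-\mu/2$ and $\pi\nu=\sqrt{1-\mu^2/4}$. Property (H1) is fixed-energy universality \cite{beyy}. Property (H2) follows from Theorem 2 of \cite{cms}, which bounds the probability of a deviation $A/y$ by ${\rm const}/A$ for large $y$ and $N$.

Fix an integer $M$, a $2M\times2M$ BdG matrix $\mathcal D$, and $\tau\ge0$. Our Hamiltonian is
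\begin{equation}
\mathcal H=\diag\bigl(h-\mu,\,-(h-\mu)^{\rm T}\bigr)+\hat V\mathcal D\hat V^\dagger+\sqrt\tau\,\mathcal W .
\label{ham}
\end{equation}
Here $V$ is a Haar distributed $N\times M$ isometry, $\mathcal W$ is a BdG matrix with density proportional to $\exp(-N^2\Tr\mathcal W^2/4)$, and $h,V,\mathcal W$ are independent. The levels $\omega_j$ are the $N$ largest eigenvalues multiplied by $2N\nu$.

If $h$ is a GUE matrix, unitary invariance allows $V$ to be any deterministic isometry. If moreover $\mathcal D=0$, then (\ref{ham}) is the Gaussian ensemble whose pairing and normal matrix elements have variances in the ratio $\tau/(N+\tau)$.

The scattering matrix of the contact is
\begin{equation}
g_0=P_-^{-1}P_+,\qquad P_\pm=1+\mathcal D(\kappa\sigma_z\pm i\pi\nu).
\label{g0}
\end{equation}
The inverse exists. Indeed, if $P_-\psi=0$ and $\chi=(\kappa\sigma_z-i\pi\nu)\psi$, then $\chi^\dagger\psi=-\chi^\dagger\mathcal D\chi$ is real, which forces $\psi=0$. For generic $\mathcal D$ we have $g_0=\exp[2i\arctan(\pi\nu A^{-1})]$ with the BdG matrix $A=\mathcal D^{-1}+\kappa\sigma_z$. Odd real functions of BdG matrices are BdG matrices. Hence $g_0\in G_M$, and by continuity this holds for all $\mathcal D$.

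If $\mathcal D$ has only a pairing block, with singular values $d_a$, then (\ref{g0}) splits into $2\times2$ blocks and its Andreev probabilities are
\[
r_a=\left(\frac{2\pi\nu d_a}{1+(\kappa^2+\pi^2\nu^2)d_a^2}\right)^2 .
\]

\section{Spectral Statistics}
\label{sec:spec}

\subsection{Exact Results}

Let $1\ge r_1\ge r_2\ge\dots\ge0$ and $\gamma\ge0$ satisfy $\Gamma:=\gamma+\sum_ar_a<\infty$, and define $w$ by (\ref{w}). Then $w$ is nonincreasing, $w(1)=1$, and $1/w$ is continuous on $[0,\infty)$. For a weight $v$ on an interval $I$ put
\begin{align*}
\mathcal A_I[v](\omega,\omega')&=\int_Iv(x)^2\bigl[u_x(\omega)\,\partial_xu_x(\omega')-\partial_xu_x(\omega)\,u_x(\omega')\bigr]dx,\\
\mathcal B_I[v](\omega,\omega')&=\iint_{x<x',\ x,x'\in I}v(x)v(x')\bigl[u_x(\omega)u_{x'}(\omega')-u_{x'}(\omega)u_x(\omega')\bigr]dx\,dx' .
\end{align*}
For class $C$ we define
\begin{equation}
K_{11}=\mathcal A_{(0,1)}[1/w],\quad
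K_{12}=\Psi(\omega,\omega')+u_1(\omega)\int_1^\infty w(x)u_x(\omega')\,dx,\quad
K_{22}=-\mathcal B_{(1,\infty)}[w],
\label{KC}
\end{equation}
and for class $D$
\begin{equation}
K_{11}=\mathcal B_{(0,1)}[1/w],\quad
K_{12}=\Psi(\omega,\omega')-u_1(\omega')\int_0^1\frac{u_x(\omega)}{w(x)}\,dx,\quad
K_{22}=-\mathcal A_{(1,\infty)}[w].
\label{KD}
\end{equation}
The correlation functions, with self-correlations removed, will be
\begin{equation}
R_n(\omega_1,\dots,\omega_n)=\Pf\begin{pmatrix}K_{11}(\omega_i,\omega_j)&K_{12}(\omega_i,\omega_j)\\-K_{12}(\omega_j,\omega_i)&K_{22}(\omega_i,\omega_j)\end{pmatrix}_{i,j\le n}.
\label{main}
\end{equation}

The function $w$ is integrable at infinity, and all these integrals converge absolutely, unless $\gamma=r_2=0$. In that exceptional case (\ref{main}) has the following meaning. Call $f$ a \emph{test function} if it is a real even Schwartz function with compactly supported Fourier transform. The integral of $f(\omega_1)\cdots f(\omega_n)$ against the $n$th factorial moment measure is then given by (\ref{main}) with $(1,\infty)$ replaced by $(1,\Lambda)$, for every sufficiently large integer $\Lambda$.

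\medskip\noindent
\textbf{Theorem 1.} \emph{Consider the Andreev map (\ref{map}) in class $C$ or $D$, with arbitrary $g_N\in G_N$ and $N\to\infty$ along any sequence of even integers.}

\emph{(a) Suppose $r_a^{(N)}\to r_a$ for each $a$ and $\Gamma_N\to\gamma+\sum_ar_a<\infty$. Then the levels converge in law to a point process $\Pi_w$ on $[0,\infty)$, which is uniquely determined by the correlation functions (\ref{main}).}

\emph{(b) The levels converge in law to the determinantal process (\ref{AZ}) if and only if $\Gamma_N\to\infty$.}

\emph{In (a), and in (b) when $\Gamma_N\to\infty$, the factorial moment measures also converge vaguely.}

\medskip
Every sequence $g_N$ has a subsequence that satisfies the hypothesis of (a) or has $\Gamma_N\to\infty$. The theorem therefore lists all possible limits.

\medskip\noindent
\textbf{Theorem 2.} \emph{Assume (H1) and (H2), and keep $M$, $\mathcal D$ and $\tau$ fixed. As $N\to\infty$, the levels of the Hamiltonian (\ref{ham}) converge in law to $\Pi_w$, where $r_1,\dots,r_M$ are the Andreev probabilities of (\ref{g0}), the other $r_a$ vanish, and $\gamma=4\pi^2\nu^2\tau$.}

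\subsection{Mean Density}
\label{sec:dos}

For $\Gamma=0$ the levels are those of a folded sine process, and the density $\rho=R_1$ equals $1$. For $\Gamma>0$, Eq.~(\ref{main}) gives
\begin{align}
C:\quad\rho(\omega)&=1-\frac{\sin2\pi\omega}{2\pi\omega}+\sin\pi\omega\int_1^\infty w(x)\sin\pi x\omega\,dx,\label{rhoC}\\
D:\quad\rho(\omega)&=1+\frac{\sin2\pi\omega}{2\pi\omega}-\cos\pi\omega\int_0^1\frac{\cos\pi x\omega}{w(x)}\,dx.\label{rhoD}
\end{align}
For a single channel the integral in (\ref{rhoC}) is improper. The cutoff can be removed by dominated convergence, since monotonicity of $w$ gives $|\int_1^\Lambda w\sin\pi x\omega\,dx|\le2/\pi\omega$.

The sine and cosine transforms are injective on $L^2$. Thus the last terms do not vanish identically, and \emph{no $\Pi_w$ coincides with the process (\ref{AZ})}.

If all $r_a$ vanish and $\gamma>0$, a partial integration turns (\ref{rhoC}) into
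\[
\rho(\omega)=1-\frac{\sin\pi\omega}{\pi\omega}\int_0^\infty e^{-s}\cos\bigl(\pi\omega\sqrt{1+2s/\gamma}\bigr)\,ds ,
\]
which is the one-parameter density of Ref.~\cite{fbmb}. A contact with few channels behaves differently. Inserting the large-$x$ expansion of $w$ into (\ref{rhoC}), we find for $\omega\downarrow0$
\[
\rho(\omega)\sim\begin{cases}
\pi^2\omega/(2\sqrt{r_1}),&\gamma=0,\ r_1>0=r_2,\\[2pt]
\pi^2\omega^2\ln(1/\omega)/\sqrt{r_1r_2},&\gamma=0,\ r_2>0=r_3,\\[2pt]
\pi^2\omega^2\bigl(\tfrac23+\int_1^\infty xw(x)\,dx\bigr),&\gamma>0\ \text{or}\ r_3>0 .
\end{cases}
\]
In the absence of the diffuse part $\gamma$, the quadratic repulsion from the origin thus needs three channels. In class $D$ we have $\rho(0)=2-\int_0^1dx/w(x)$, which equals $2-1/(M+1)$ for $M$ channels with $r_a=1$.

\subsection{Strong Coupling and High Energy}

By concavity of the logarithm, $w(x)\le x^{-\Gamma}$ for $x\ge1$ and $1/w(x)\le e^{-\Gamma(1-x^2)/2}$ for $x\le1$. For $\Gamma\ge2$ the kernels $K_{11}$, $K_{22}$ and $K_{12}-\Psi$ are therefore $O(1/\Gamma)$, and
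\[
R_n=R_n^0+O(1/\Gamma).
\]
This holds locally uniformly in the energies and uniformly in the contact.

Now keep an integrable $w$ fixed and shift all arguments by $E\to\infty$. Put $J_I[v]=\int_Iv(x)^2\sin\pi x(\omega-\omega')\,dx$. The definition gives $\mathcal A_I[v]=\pi E\,(J_I[v]+o(1))$. Partial integration in $x'$ and the Riemann-Lebesgue lemma give $\mathcal B_I[v]=(\pi E)^{-1}(J_I[v]+o(1))$, since $v$ and $v'$ are integrable on $I$. The factors $\pi E$ cancel in the Pfaffian. In both classes $R_n$ therefore tends to (\ref{main}) with the stationary kernel
\[
K_{11}=J_{(0,1)}[1/w],\qquad K_{12}=\frac{\sin\pi(\omega-\omega')}{\pi(\omega-\omega')},\qquad K_{22}=-J_{(1,\infty)}[w].
\]
This is the regime beyond the Andreev energy scale. For Gaussian $w$ it corresponds to the mixing of two GUE spectra studied in \cite{gw,pandey}.

\section{Excitations of the Fermi Gas}
\label{sec:gas}

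\subsection{Character Expansion}

Let $e_1,e_2,\dots$ be the functions listed in Table 1, normalized in $L^2(0,\pi)$. Under Haar measure on $G_N$ the eigenangles have the density $(\det[e_k(\theta_j)]_{k,j\le N})^2/N!$. This describes a Fermi sea filling the orbitals $1,\dots,N$.

To a partition $\lambda$ with at most $N$ rows we assign the occupied orbitals $L(\lambda)=\{N+1+\lambda_i-i:i\le N\}$. Let $\lambda'$ be the conjugate partition and $d$ the number of diagonal boxes. Then $L(\lambda)$ differs from the sea by $d$ particles and $d$ holes, at
\[
p_i=N+1+\lambda_i-i,\qquad h_i=N+i-\lambda_i'\qquad(i\le d),
\]
and $|\lambda|=\sum_i(p_i-h_i)$. These are excitations of the auxiliary gas, not BdG particles and holes.

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
Class&$G_N$&$e_k(\theta)\propto$&spherical $\lambda$&$q$&$\vartheta$\\ \hline
$C$&${\rm Sp}(2N)$&$\sin k\theta$&$(2\tilde\lambda_1,2\tilde\lambda_2,\dots)$&$1$&$1/2$\\
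$D$&${\rm SO}(2N)$&$\cos(k-1)\theta$&$(\tilde\lambda_1,\tilde\lambda_1,\tilde\lambda_2,\tilde\lambda_2,\dots)$&$2$&$2$\\ \hline
\end{tabular}\\[4pt]
Table 1
\end{center}

By the Cartan-Helgason theorem \cite{helgason}, an irreducible representation $\pi_\lambda$ of $G_N$ has a ${\rm U}(N)$-invariant unit vector $v_\lambda$ exactly when $\lambda$ has the form given in Table 1. There $\tilde\lambda$ is any partition with at most $\ell=N/q$ rows. The vector is unique up to a phase. We call such $\lambda$ \emph{spherical} and put
\[
\varphi_\lambda(g)=\langle v_\lambda,\pi_\lambda(g)v_\lambda\rangle .
\]
The average of $\pi_\lambda(\hat U)$ projects onto the invariant vectors. Hence the character $\chi_\lambda(g\hat U)$ has mean $\varphi_\lambda(g)$ if $\lambda$ is spherical, and mean zero otherwise.

A spherical $\lambda$ has pairwise equal columns in class $C$ and pairwise equal rows in class $D$. This gives the following \emph{pairing rule}. In class $C$ the holes form adjacent pairs, $h_{2i}=h_{2i-1}+1$, and $h_d=N$ if $d$ is odd. In class $D$ the particles form adjacent pairs, and $p_d=N+1$ if $d$ is odd.

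Let $f$ be real, even, continuous and $O(\omega^{-2})$. Suppose that $\tilde f(x)=\int_{\mathbb R}f(\omega)\cos\pi x\omega\,d\omega$ is Lipschitz and vanishes for $|x|\ge\Lambda-1$, where $\Lambda\ge2$ is an integer. The periodization $f_N(\theta)=\sum_{m\in\mathbb Z}f(N\theta/\pi+2Nm)$ is a trigonometric polynomial. Its matrix elements $f_{lk}=\int_0^\pi e_lf_Ne_k\,d\theta$ are
\begin{equation}
\frac1{2N}\Bigl[\tilde f\Bigl(\frac{l-k}N\Bigr)-\tilde f\Bigl(\frac{l+k}N\Bigr)\Bigr]\quad(C),\qquad
\frac1{2N}\Bigl[\tilde f\Bigl(\frac{l-k}N\Bigr)+\tilde f\Bigl(\frac{l+k-2}N\Bigr)\Bigr]\quad(D),
\label{flk}
\end{equation}
with an extra factor $2^{-1/2}$ in class $D$ for each index equal to $1$.

The class function $\prod_j(1+sf_N(\theta_j))$ is a finite linear combination of characters. By Weyl's formula, the Slater determinant of $L(\lambda)$ divided by that of the sea equals $\chi_\lambda$. The only exception is class $D$ with $\lambda_N>0$. There the ratio is $(\chi_\lambda+\chi_{\lambda^-})/\sqrt2$, where $\lambda^-$ has the last entry negated, and our class function has equal coefficients on these two characters. Put $\eta_\lambda=2^{-1/2}$ in this case and $\eta_\lambda=1$ otherwise. Integration of the product of two Slater determinants now gives
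\begin{equation}
M_n(f):=\E\sum_{j_1,\dots,j_n\ \rm distinct}\ \prod_{i=1}^nf_N(\theta_{j_i})=\sum_{\lambda\ \rm spherical}\eta_\lambda\,\varphi_\lambda(g_N)\,c_n(\lambda),
\label{expansion}
\end{equation}
where $c_n(\lambda)/n!$ is the coefficient of $s^n$ in $\det[\delta_{lk}+sf_{lk}]_{l\in L(\lambda),\,k\le N}$. Rows and columns are always taken in increasing order.

\subsection{A Uniform Bound}

The number of terms in (\ref{expansion}) grows with $N$. The pairing rule keeps the sum of their absolute values bounded.

\medskip\noindent
\textbf{Lemma 1.} \emph{Let $\mathcal P_N$ be the set of spherical $\lambda$ with $d\le n$ and $L(\lambda)\subset[1,\Lambda N]$. Only these contribute to (\ref{expansion}). There is a constant $C_f$ such that for all $n\ge1$, even $N$ and $0<\delta\le1$,}
\[
\sum_{\lambda\in\mathcal P_N}|c_n(\lambda)|\le C_f^n\,n^{n/2},\qquad
\sum_{\lambda\in\mathcal P_N,\ 0<|\lambda|\le\delta N}|c_n(\lambda)|\le\delta\,C_f^n\,n^{n/2}.
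\]

\noindent\emph{Proof.} Let $P$ and $H$ be the sets of particles and holes. Expanding the determinant gives
\[
c_n(\lambda)=\pm n!\sum_J\det[f_{lk}]_{l\in(J,P),\ k\in(J,H)} ,
\]
where $J$ runs over the sets of $n-d$ occupied orbitals in the sea. This vanishes if $d>n$. By (\ref{flk}) it also vanishes if $p_1>\Lambda N$.

All entries are $O(1/N)$. For each adjacent pair of holes (class $C$) or particles (class $D$), subtract one of the two columns or rows from the other. Since $\tilde f$ is Lipschitz, this produces $\lfloor d/2\rfloor$ lines with entries $O(1/N^2)$. Hadamard's inequality bounds the minor by $C^nn^{n/2}N^{-n-\lfloor d/2\rfloor}$.

There are at most $N^{n-d}/(n-d)!$ choices for $J$. There are at most $(\Lambda N)^{\lfloor d/2\rfloor}$ choices for the species that obeys the pairing rule, and $(\Lambda N)^d/d!$ for the other species. The powers of $N$ cancel, and summation over $d$ gives the first bound. If $0<|\lambda|\le\delta N$, then $d\ge1$ and the last count improves to $(\delta N)^d/d!$. This gives the second bound. \hfill$\square$

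\medskip
Apply the lemma to the convolution of $(1+\omega^2)^{-1}$ with a nonzero nonnegative test function. This convolution satisfies our assumptions on $f$, and it is bounded above and below by positive multiples of $(1+\omega^2)^{-1}$. Since $|\varphi_\lambda|\le1$, the mean of $\prod_j(1+sf_N(\theta_j))$ is bounded for every $s>0$. Consequently
\begin{equation}
\sup_{N,\,g_N}\E\,e^{tZ_N}<\infty\quad\text{for all }t,\qquad Z_N=\sum_{j\le N}\sum_{m\in\mathbb Z}\frac1{1+(\omega_j+2Nm)^2}.
\label{tight}
\end{equation}

Thus the level processes are tight. Along any subsequence that converges in law, the factorial moment measures converge vaguely. For a test function $f$, the number $M_n(f)$ converges to the corresponding moment of the limit, because $Z_N$ controls both the tails and the periodization.

Test functions are dense among even Schwartz functions. By polarization, the limits of the $M_n(f)$ therefore determine the factorial moment measures. These determine the law, since by (\ref{tight}) the counting variables have exponential moments. \emph{To prove convergence in Theorem 1 it suffices to compute $\lim M_n(f)$ for test functions $f$.}

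\section{Spherical Functions}
\label{sec:sph}

\noindent
\textbf{Lemma 2.} \emph{Fix $n$ and $\Lambda$.}

\emph{(a) Under the hypothesis of Theorem 1(a),}
\[
\max_{\lambda\in\mathcal P_N}\Bigl|\varphi_\lambda(g_N)-\prod_{i\le d}\frac{w(p_i/N)}{w(h_i/N)}\Bigr|\to0 .
\]

\emph{(b) If $\Gamma_N\to\infty$ and $N-\Gamma_N\to\infty$, then for every $\delta>0$ we have $\varphi_\lambda(g_N)\to0$ uniformly over $\lambda\in\mathcal P_N$ with $|\lambda|\ge\delta N$.}

\medskip
The proof occupies this section. By compactness it suffices to consider sequences $\lambda=\lambda(N)$ along which $d$ is constant, $p_i/N\to x_i\ge1$ and $h_i/N\to y_i\in[0,1]$.

\subsection{Finitely Many Channels}

The Cartan decomposition reads
\[
g=\hat U_1\exp\begin{pmatrix}0&B\\-B^\dagger&0\end{pmatrix}\hat U_2,\qquad
B=\diag(t_1,\dots,t_\ell)\quad(C),\qquad B=\bigoplus_{j\le\ell}\begin{pmatrix}0&t_j\\-t_j&0\end{pmatrix}\quad(D),
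\]
with $\pi/2\ge t_1\ge\dots\ge t_\ell\ge0$. The Andreev probabilities are the numbers $\sin^2t_j$, each repeated $q$ times.

In the variables $z_j=e^{2it_j}$, the function $\varphi_\lambda$ is the multivariate Jacobi polynomial with index $\tilde\lambda$ and parameters $(\vartheta,a,b)=(\vartheta,0,0)$, normalized to $1$ at $z=(1,\dots,1)$ \cite{oo}. The orthogonality weight for $a=b$ is invariant under $z\mapsto-z$. Hence
\begin{equation}
\varphi_\lambda(\tfrac\pi2-t_1,\dots,\tfrac\pi2-t_\ell)=(-1)^{|\lambda|/2}\varphi_\lambda(t_1,\dots,t_\ell).
\label{flip}
\end{equation}

We use the following case of Theorem 1.4 of Okounkov and Olshanski \cite{oo}. Suppose $\tilde\lambda_i/\ell\to\alpha_i$, $\tilde\lambda_i'/\ell\to\beta_i$ and $|\tilde\lambda|/\ell\to\sum_i(\alpha_i+\beta_i)$. Then for each fixed $k$ the normalized polynomial at $(z_1,\dots,z_k,1,\dots,1)$ converges uniformly on the torus to $\prod_{j\le k}|P(z_j)|^2$, where
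\[
P(z)=\prod_i\frac{1+\beta_i(z-1)/2}{\bigl(1-\alpha_i(z-1)/2\vartheta\bigr)^{\vartheta}} .
\]

Our sequences satisfy these conditions. By the pairing rule the parameters are
\[
\alpha_i=\tfrac12(x_i-1),\quad\beta_i=1-y_{2i}\quad(C),\qquad\alpha_i=2(x_{2i}-1),\quad\beta_i=1-y_i\quad(D),
\]
with $x_i=y_i=1$ for $i>d$. For $z=e^{2it}$, $r=\sin^2t$ and real $c$ we have $|1-c(z-1)|^2=1-r+r(1+2c)^2$. In both classes this gives
\begin{equation}
\Phi(t):=|P(e^{2it})|^2=\prod_{i\le d}\left(\frac{1-r+ry_i^2}{1-r+rx_i^2}\right)^{q/2}.
\label{Phi}
\end{equation}

\subsection{Exchangeable Weights}

To let the number of channels grow, we read $\varphi_\lambda$ as a characteristic function. Decomposing $v_\lambda$ into eigenvectors of the commuting generators of the $t_j$ shows that $\varphi_\lambda(t)=\E\,e^{2i\sum_jt_j\xi_j}$ for a random vector $\xi\in\mathbb Z^\ell$. The Jacobi polynomial is invariant under permutations and inversions of the $z_j$. Hence the law of $\xi$ is invariant under permutations and sign changes, and
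\begin{equation}
\varphi_\lambda(t)=\E\prod_{j\le\ell}\cos(2t_j\xi_j).
\label{cos}
\end{equation}

By (\ref{Phi}), any fixed number of the $\xi_j$ converge in law to independent copies of a variable $\xi_\infty$ with $\E\cos2t\xi_\infty=\Phi(t)$. This variable is the difference of two independent variables with probability generating function $P$. It satisfies $4\E\xi_\infty^2=qX$, where $X=\sum_i(x_i^2-y_i^2)$. We need two further facts.

The first is a law of large numbers. Let $Y_j$ be a fixed bounded function evaluated on the $j$th of several disjoint blocks of coordinates, all of size one or all of size two. Let $\bar Y$ be its limiting mean. If $c_j\ge0$, $\sum c_j=O(1)$ and $\max c_j\to0$, then
\begin{equation}
\sum_jc_j(Y_j-\bar Y)\to0\quad\text{in }L^2 .
\label{lln}
\end{equation}
Indeed, all off-diagonal terms $\E(Y_i-\bar Y)(Y_j-\bar Y)$ are equal by exchangeability, and they tend to zero.

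The second is that $\xi_1^2$ is uniformly integrable. Consider the quadratic form $Y\mapsto\|\pi_\lambda(Y)v_\lambda\|^2$ on the block off-diagonal generators $Y$. It is invariant under ${\rm U}(N)$, which acts irreducibly on this space of real dimension $N(N+\epsilon)$. So the form is a multiple of $\frac12\Tr YY^\dagger$. The block diagonal generators annihilate $v_\lambda$. Hence the trace of the form is the Casimir eigenvalue $\sum_i(p_i^2-h_i^2)+O(N)$. The generator of $t_1$ has squared norm $q$, and therefore
\[
4\E\xi_1^2=\frac{q\sum_i(p_i^2-h_i^2)+O(N)}{N(N+\epsilon)}\to qX=4\E\xi_\infty^2 .
\]
Together with convergence in law, this gives uniform integrability.

\subsection{Bounded Coupling}

We prove Lemma 2(a). Write $t_j^{(N)}$ for the angles of $g_N$ and $t_j$ for their limits. Choose $k_N\to\infty$ so slowly that $\sum_{j\le k_N}|t_j^{(N)}-t_j|\to0$. Then $\max_{j>k_N}t_j^{(N)}\to0$ and $\sum_{j>k_N}(t_j^{(N)})^2\to\gamma/q$.

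Truncation, uniform integrability and (\ref{lln}) show that, in probability,
\[
\sum_{j>k_N}(t_j^{(N)}\xi_j)^2\to\gamma X/4,\qquad\max_{j>k_N}|t_j^{(N)}\xi_j|\to0 .
\]
So the product of the factors with $j>k_N$ in (\ref{cos}) tends to $e^{-\gamma X/2}$ in probability.

In the other factors we replace $t_j^{(N)}$ by $t_j$, with an error $o(1)$. Omitting those with $k<j\le k_N$ costs at most $2\E\xi_1^2\sum_{j>k}t_j^2$. Letting $N\to\infty$ and then $k\to\infty$, we obtain
\[
\varphi_\lambda(g_N)\to e^{-\gamma X/2}\prod_{j\ge1}\Phi(t_j)=\prod_{i\le d}\frac{w(x_i)}{w(y_i)} .
\]
Since $w$ is continuous on $[1,\infty)$ and $1/w$ on $[0,1]$, this proves (a).

\subsection{Divergent Coupling}

We prove Lemma 2(b). Here $|\lambda|\ge\delta N$, so $P$ is not constant. Its constant and linear Taylor coefficients are then positive, and $\xi_\infty$ takes both values $0$ and $1$ with positive probability.

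Let $t_j$ now denote the angles of $g_N$. Pair each index $j\le\ell/2$ with $j'=\ell+1-j$, and put
\[
b_j=\sin^2t_j+\sin^2t_{j'},\qquad\sigma_j=\min(b_j,2-b_j)\in[0,1].
\]
Either all the $\sin^2t_{j'}$ are at most $1/2$, or all the $\sin^2t_j$ with $j\le\ell/2$ are at least $1/2$. In the first case $\sigma_j\ge b_j/3$, and in the second $\sigma_j\ge(2-b_j)/3$. Thus
\[
\sum_j\sigma_j\ge\tfrac13\bigl(q^{-1}\min(\Gamma_N,N-\Gamma_N)-1\bigr)\to\infty .
\]

Average (\ref{cos}) over the transpositions $\xi_j\leftrightarrow\xi_{j'}$. The pair $(j,j')$ then contributes the factor
\[
\tfrac12\bigl[\cos(2t_j\xi_j)\cos(2t_{j'}\xi_{j'})+\cos(2t_j\xi_{j'})\cos(2t_{j'}\xi_j)\bigr].
\]
Its modulus is at most $1$, and it equals $|1-b_j|=1-\sigma_j$ when $(\xi_j,\xi_{j'})=(0,1)$. Let $Y_j$ be the indicator of that event. Then $|\varphi_\lambda(g_N)|\le\E\exp(-\sum_j\sigma_jY_j)$. This tends to zero by (\ref{lln}) with $c_j=\sigma_j/\sum_i\sigma_i$, since $\bar Y>0$. \hfill$\square$

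\section{Summation of the Excitations}
\label{sec:sum}

\subsection{The Pfaffian at Finite $N$}

Assume the hypothesis of Theorem 1(a) and fix a test function $f$. For $k\le\Lambda N$ put $w_k=w(k/N)$, except that $w_1=\sqrt2\,w(1/N)$ in class $D$. This convention absorbs $\eta_\lambda$, since $\lambda_N>0$ means that orbital $1$ is empty. Lemmas 1 and 2(a) give
\begin{equation}
M_n(f)=\sum_{\lambda\in\mathcal P_N}\frac{\prod_{l\in L(\lambda)}w_l}{\prod_{k\le N}w_k}\,c_n(\lambda)+o(1).
\label{product}
\end{equation}
We evaluate this sum by skew-orthogonality in the Fourier basis, as was done for circular crossover ensembles in \cite{ps}.

Define antisymmetric matrices $O$ and $T$ by their entries above the diagonal. We set $O_{kl}=1$ if $k$ is odd and $l$ is even, and $T_{kl}=1$ if $l=k+1$. All other entries above the diagonal vanish. Let $\varepsilon=O$ in class $C$ and $\varepsilon=T$ in class $D$. For a set $L$ of $N$ orbitals,
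\begin{equation}
\Pf\varepsilon_L=\begin{cases}1&\text{if }L=L(\lambda)\text{ with }\lambda\text{ spherical},\\0&\text{otherwise.}\end{cases}
\label{indicator}
\end{equation}

In class $D$ this holds because both sides test whether $L$ is a union of disjoint adjacent pairs. In class $C$, spherical means that the elements of $L$ alternate in parity, starting with an odd one. If two consecutive elements have equal parity, their rows in $O_L$ coincide. If the smallest element is even, its row vanishes. In the remaining case $O_L$ equals the leading $N\times N$ block $O_N$, whose Pfaffian is $1$ by repeated expansion along the second row.

Put $\mathcal E(\theta,\theta')=\sum_{k,l\le\Lambda N}w_kw_l\,\varepsilon_{kl}\,e_k(\theta)e_l(\theta')$. The minor summation formula \cite{iw} states that
\[
\Pf[\mathcal E(\theta_i,\theta_j)]_{i,j\le N}=\sum_L\Pf\varepsilon_L\,\prod_{l\in L}w_l\ \det[e_l(\theta_j)]_{l\in L,\,j\le N}.
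\]
By (\ref{indicator}), the sum in (\ref{product}) is therefore the integral of $\prod_{i\le n}f_N(\theta_i)$ against the $n$-point function of the normalized, possibly signed, density
\begin{equation}
\frac1{N!\,\Pf\mathsf M}\det[e_k(\theta_j)]_{k,j\le N}\,\Pf[\mathcal E(\theta_i,\theta_j)],\qquad
\mathsf M_{kl}=\iint e_k\,\mathcal E\,e_l=w_kw_l\varepsilon_{kl}\quad(k,l\le N).
\label{density}
\end{equation}

We now apply Theorem 1.1 of Rains \cite{rains}, which builds on \cite{tw} and allows complex entries. Let $\mathbf e=(e_k)_{k\le N}$ and $\mathbf p(\theta)=\int\mathcal E(\theta,\theta')\mathbf e(\theta')\,d\theta'$. The theorem says that, for invertible $\mathsf M$, the correlation functions of (\ref{density}) have the form (\ref{main}) with
\[
K^N_{11}=-\mathbf e^{\rm T}\mathsf M^{-1}\mathbf e',\qquad K^N_{12}=-\mathbf e^{\rm T}\mathsf M^{-1}\mathbf p',\qquad K^N_{22}=-\mathcal E-\mathbf p^{\rm T}\mathsf M^{-1}\mathbf p' .
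\]
In this section a prime on a function means evaluation at the second argument.

Split $\varepsilon$ at the Fermi level into the blocks $\left(\begin{smallmatrix}A&B\\-B^{\rm T}&A_+\end{smallmatrix}\right)$. Put $\mathbf x=(e_k/w_k)_{k\le N}$ and $\mathbf y=(w_le_l)_{N<l\le\Lambda N}$. Then $\mathbf p_k=-w_k(A\mathbf x_++B\mathbf y)_k$ with $\mathbf x_+=(w_ke_k)_{k\le N}$, and substitution gives
\begin{equation}
K^N_{11}=-\mathbf x^{\rm T}A^{-1}\mathbf x',\qquad
K^N_{12}=\mathbf e^{\rm T}\mathbf e'+\mathbf x^{\rm T}A^{-1}B\,\mathbf y',\qquad
K^N_{22}=-\mathbf y^{\rm T}(A_++B^{\rm T}A^{-1}B)\,\mathbf y' .
\label{blocks}
\end{equation}

Direct multiplication shows that $O_NT_N=-1$ for even $N$. The last column of $O_N$ is the indicator $\mathbf o$ of the odd orbitals in the sea. In both classes $B$ has rank one, so the antisymmetric matrix $B^{\rm T}A^{-1}B$ vanishes. Below, $\boldsymbol\delta_k$ denotes the $k$th unit vector.

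\subsection{Class $C$}

Here $A^{-1}=-T_N$. The columns of $B$ equal $\mathbf o$ for even $l$ and vanish for odd $l$, and $A^{-1}\mathbf o=\boldsymbol\delta_N$. Equation (\ref{blocks}) becomes
\begin{gather*}
K^N_{11}=\sum_{k<N}\frac{e_ke'_{k+1}-e_{k+1}e'_k}{w_kw_{k+1}},\qquad
K^N_{12}=\sum_{k\le N}e_ke_k'+\frac{e_N}{w_N}\sum_{l>N,\ l\ \rm even}w_le'_l,\\
K^N_{22}=-\sum_{N<k<l,\ k\ {\rm odd},\ l\ \rm even}w_kw_l\,(e_ke'_l-e_le_k').
\end{gather*}
All sums end at $\Lambda N$. Pass to the variable $\omega=N\theta/\pi$. With the Jacobian absorbed, $e_k$ becomes $\sqrt{2/N}\,u_{k/N}(\omega)$. Multiply $K^N_{11}$ by $N/2$ and $K^N_{22}$ by $2/N$, which leaves every Pfaffian unchanged. The three expressions are now Riemann sums, and they converge to (\ref{KC}) with the cutoff $\Lambda$.

\subsection{Class $D$}

Here $A^{-1}=-O_N$, $B=\boldsymbol\delta_N\boldsymbol\delta_{N+1}^{\rm T}$ and $A^{-1}\boldsymbol\delta_N=-\mathbf o$. Thus
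\begin{gather*}
K^N_{11}=\sum_{k<l\le N,\ k\ {\rm odd},\ l\ \rm even}\frac{e_ke'_l-e_le'_k}{w_kw_l},\qquad
K^N_{12}=\sum_{k\le N}e_ke'_k-w_{N+1}e'_{N+1}\sum_{k<N,\ k\ \rm odd}\frac{e_k}{w_k},\\
K^N_{22}=-\sum_{N<l<\Lambda N}w_lw_{l+1}\,(e_le'_{l+1}-e_{l+1}e'_l).
\end{gather*}
We rescale as before, this time multiplying $K^N_{11}$ by $2/N$ and $K^N_{22}$ by $N/2$. The exceptional orbital $k=1$ contributes $O(1/N)$. The limit is (\ref{KD}) with the cutoff $\Lambda$.

\subsection{Proof of Theorem 1}

In both classes the rescaled kernels are $O(1+\omega+\omega')$ uniformly in $N$. On $0\le\omega\le N$ the function $f_N(\pi\omega/N)$ decays faster than any power, also uniformly in $N$. Dominated convergence shows that $\lim M_n(f)$ is given by (\ref{main}) with any sufficiently large cutoff $\Lambda$. If $w$ is integrable at infinity, the limiting kernels obey the same bound uniformly in $\Lambda$, and we let $\Lambda\to\infty$. By the reduction at the end of Sec.~\ref{sec:gas}, this proves (a).

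For (b), suppose first that $\Gamma_N\to\infty$. By passing to subsequences we may assume that $N-\Gamma_N$ either diverges or stays bounded.

If it diverges, the terms of (\ref{expansion}) with $|\lambda|\ge\delta N$ sum to $o(1)$ by Lemmas 1 and 2(b). Those with $0<|\lambda|\le\delta N$ sum to $O(\delta)$. Only the empty partition survives. Its term is the Haar average, which is determinantal with kernel $\sum_{k\le N}e_ke_k'$ and converges to (\ref{AZ}).

If $N-\Gamma_N$ stays bounded, we may assume that the reordered numbers $1-r_a^{(N)}$ satisfy the hypothesis of (a), with some weight $w$. By (\ref{flip}) and $|\lambda|=\sum_i(p_i-h_i)$, Eq.~(\ref{product}) holds with $w_k$ replaced by $i^kw_k$. The finite-$N$ kernels remain valid with this replacement. Every sum in them except $\sum_{k\le N}e_ke_k'$ now carries an alternating sign. Alternating Riemann sums of continuous functions tend to zero. Hence $K_{11}=K_{22}=0$ and $K_{12}=\Psi$ in the limit, which is again (\ref{AZ}).

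Conversely, if $\Gamma_N\not\to\infty$, a subsequence satisfies the hypothesis of (a). Its limit $\Pi_w$ differs from (\ref{AZ}) by Sec.~\ref{sec:dos}. \hfill$\square$

\section{From the Map to the Hamiltonian}
\label{sec:ham}

We prove Theorem 2 for $\tau=0$ by showing that the two models have the same limiting secular equation. The Gaussian term is added in the Appendix.

We compare (\ref{ham}) with the map for $g_N=1+\hat V(g_0-1)\hat V^\dagger\in G_N$, taken along even $N$. Its nonzero Andreev probabilities are those of $g_0$. The law of its levels does not depend on $V$, and it converges to $\Pi_w$ by Theorem 1(a).

\subsection{The Resolvent of the Dot}

Write $U=e^{i\Theta}$. For nonreal $\omega$ put, in the two models respectively,
\[
\mathcal R_N(\omega)=\frac1{\pi\nu}\Bigl[\Bigl(h-\mu-\frac\omega{2N\nu}\Bigr)^{-1}-\kappa\Bigr],\qquad
\mathcal R_N(\omega)=\cot\frac{\Theta-\pi\omega/N}2 .
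\]
Let $m_N=N^{-1}\Tr\mathcal R_N$ and $Q_N=V^\dagger\mathcal R_NV$. The next lemma uses the description of microscopic resolvents as random Herglotz functions, due to Aizenman and Warzel \cite{aw}.

\medskip\noindent
\textbf{Lemma 3.} \emph{In both models $(m_N,Q_N)$ converges in law, locally uniformly on the upper half plane, to the same pair $(m,Q)$. Almost surely ${\rm Im}\,Q(\omega)$ is positive definite there.}

\medskip\noindent\emph{Proof.} The block diagonal matrix $A_N=m_N\oplus Q_N$ is holomorphic with nonnegative imaginary part. Its representing measure is
\[
\frac2\pi\sum_j\bigl(1\oplus NV^\dagger\psi_j\psi_j^\dagger V\bigr)\delta_{x_j}.
\]
Here the $\psi_j$ are the eigenvectors and the $x_j$ the rescaled eigenvalues of the dot, periodically repeated for the map. The $x_j$ converge to the sine process of density $1/2$, by (H1) or by the classical limit for Haar unitary matrices. Given the dot, any fixed number of the vectors $\sqrt NV^\dagger\psi_j$ converge to independent standard complex Gaussian vectors $\zeta_j$. So in both models the measure converges vaguely in law to $\Xi=\frac2\pi\sum_j(1\oplus\zeta_j\zeta_j^\dagger)\delta_{x_j}$.

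Next, $A_N(iy)\to i$ in probability, in the double limit of (H2). For $m_N$ in the Hamiltonian model this is (H2) itself. For the map,
\[
\mathcal R_N(iy)=i\Bigl(1+2\sum_{k\ge1}e^{-\pi ky/N}U^{-k}\Bigr).
\]
The traces $\Tr U^k$ are orthogonal with $\E|\Tr U^k|^2\le k$, so $\E|m_N(iy)-i|^2\le(\pi y)^{-2}$.

Given the dot, $Q_N$ has mean $m_N\cdot1$, and its entries have variance $O(N^{-2}\Tr\mathcal R_N\mathcal R_N^\dagger)$. At $\omega=iy$ this is $O(N^{-1}+y^{-1}{\rm Im}\,m_N(iy))$ for the Hamiltonian. For the map its expectation is $O(N^{-1}+y^{-1})$. This proves the claim about $A_N(iy)$.

Herglotz functions that are bounded at one point form a normal family, so the laws of $A_N$ are tight. Locally uniform convergence implies vague convergence of the representing measures. Every subsequential limit thus has the form
\[
A(\omega)=a+b\,\omega+\int\Bigl(\frac1{x-\omega}-\frac x{1+x^2}\Bigr)d\Xi(x),
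\]
and it satisfies $A(iy)\to i$ in probability. This forces $b=0$. It also identifies $a$ as the limit in probability of $i$ minus the integral at $\omega=iy$. So $a$ is a fixed measurable function of $\Xi$, and the law of $A$ is unique. Finally, the $\zeta_j$ span $\mathbb C^M$ almost surely, which gives the strict positivity. \hfill$\square$

\subsection{The Secular Equation}

Let
\begin{equation}
s_N(\omega)=\sum_j\Bigl(\frac1{\omega_j-\omega}-\frac1{\omega_j+\omega}\Bigr)
\label{s}
\end{equation}
be the Stieltjes transform of the points $\pm\omega_j$. For the map we include all periodic images. Up to a constant, $-s_N$ is the logarithmic derivative of $\det(\mathcal H-\omega/2N\nu)$ or of $\det(1-e^{-i\pi\omega/N}F)$. Without the contact, $s_N(\omega)=\frac\pi2[m_N(\omega)-m_N(-\omega)]$.

Put $\mathcal Q_N(\omega)=\diag(Q_N(\omega),-Q_N(-\omega)^{\rm T})$. For the Hamiltonian, the contact multiplies the determinant by
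\[
\det[1+\mathcal D(\kappa\sigma_z+\pi\nu\mathcal Q_N)]=\det(P_-/2)\,\det[(g_0+1)-i(g_0-1)\mathcal Q_N].
\]
For the map put $X=e^{-i\pi\omega/N}\hat U$. Then $\hat V^\dagger X(1-X)^{-1}\hat V=(i\mathcal Q_N-1)/2$, and the factor is
\[
\det\bigl[1-\tfrac12(g_0-1)(i\mathcal Q_N-1)\bigr]=4^{-M}\det[(g_0+1)-i(g_0-1)\mathcal Q_N].
\]
In both models, therefore,
\begin{equation}
s_N(\omega)=\tfrac\pi2[m_N(\omega)-m_N(-\omega)]-\partial_\omega\ln\det[(g_0+1)-i(g_0-1)\mathcal Q_N(\omega)].
\label{secular}
\end{equation}
The values at $-\omega$ are the adjoints of those at $-\bar\omega$.

The matrix under the determinant equals $[g_0+(1+i\mathcal Q)(1-i\mathcal Q)^{-1}](1-i\mathcal Q)$. It is invertible whenever ${\rm Im}\,\mathcal Q>0$, because $g_0$ is unitary and the Cayley transform of $\mathcal Q$ is then a strict contraction. So (\ref{secular}) is a continuous function of $(m_N,Q_N,g_0)$ at the limit of Lemma 3.

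Consequently $s_N$ has the same limit in law in both models, and so do the levels. This proves Theorem 2 for $\tau=0$. The argument also covers random matrices $\mathcal D_N$ that converge to $\mathcal D$ in probability, which we use in the Appendix.

\section{Conclusions}
\label{sec:conc}

For the Andreev map, the level statistics of classes $C$ and $D$ requires no randomness in the pairing field. It follows from chaos in the dot precisely when the total Andreev probability diverges. At finite coupling the determinant of Ref.~\cite{az} is replaced by the Pfaffian (\ref{main}), in which each channel contributes one factor to the weight (\ref{w}). Hamiltonians with a contact of fixed rank and weak Gaussian pairing have the same limits.

Several problems are left open. (i) The classes $C$I and $D$III are not covered, since their levels do not form a free Fermi gas. (ii) In Theorem 2 the rank $M$ and the strength $\tau$ are fixed as $N\to\infty$. For Hamiltonians we thus recover (\ref{AZ}) only as the subsequent limit $\Gamma\to\infty$, and an analog of Theorem 1(b) remains to be proved. (iii) Orthogonal contacts of determinant $-1$ lie outside $G_N$ and have not been considered.

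\appendix
\section{Weak Gaussian Pairing}

We complete the proof of Theorem 2 by replacing $\sqrt\tau\,\mathcal W$ with finitely many weak channels. The comparison is a form of Lindeberg's exchange argument \cite{lindeberg}.

Let $v,v'\in\mathbb C^N$ be independent complex Gaussian vectors with covariance $1/N$. Put $\psi=(v,\bar v')$, $\psi^c=(v',-\epsilon\bar v)$ and
\[
Y=\psi\psi^\dagger-\psi^c\psi^{c\dagger}.
\]
This is a BdG matrix of rank two, with normal block $vv^\dagger-v'v'^\dagger$ and pairing block $vv'^{\rm T}+\epsilon v'v^{\rm T}$. It has mean zero, and $Y/\sqrt2$ has the covariance of $\mathcal W$.

Let $\mathcal H^{(J)}$ be (\ref{ham}) with $\sqrt\tau\,\mathcal W$ replaced by $\sqrt{\tau/2J}\,(Y_1+\dots+Y_J)$, where the $Y_j$ are independent copies of $Y$. At fixed $N$, the central limit theorem gives $\mathcal H^{(J)}\to\mathcal H$ in law as $J\to\infty$.

For any BdG matrix $H$ let $s_H$ be the function (\ref{s}). Fix points $z_1=i,z_2,\dots,z_k$ in the upper half plane and a smooth compactly supported function $\phi$ on $\mathbb C^k$. Put $\mathcal O(H)=\phi(s_H(z_1),\dots,s_H(z_k))$.

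\medskip\noindent
\textbf{Lemma 4.} \emph{There is a constant $C$, independent of $N$, of the deterministic BdG matrix $H$ and of $\delta>0$, such that}
\[
\bigl|\E\,\mathcal O(H+\delta Y_1)-\E\,\mathcal O\bigl(H+\delta(Y_1+Y_2)/\sqrt2\bigr)\bigr|\le C\delta^3 .
\]

\noindent\emph{Proof.} Both perturbations have the form $Z=\Omega S\Omega^\dagger$, where $\Omega$ has the columns $\psi_1,\psi_1^c,\psi_2,\psi_2^c$ and $S$ is diagonal with $\|S\|\le\delta$. By interlacing, $|s_{H+Z}(i)-s_H(i)|\le4\pi$. Both expectations therefore vanish unless $|s_H(i)|\le C$, which we now assume.

Since $|s_H(i)|=\sum_j2/(1+\omega_j^2)$, the resolvent $G=(H-\omega/2N\nu)^{-1}$ satisfies
\[
N^{-1}|\Tr G|+N^{-2}\Tr GG^\dagger\le C
\]
locally uniformly in the upper half plane. The entries of $\Omega^\dagger G\Omega$ are Gaussian quadratic forms whose means and variances are bounded by these two quantities. Hence all their moments are bounded. By Cauchy's formula the same holds for the supremum $\mathcal X$ of $\|\Omega^\dagger G\Omega\|$ over a compact neighborhood of $z_1,\dots,z_k$.

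We have $s_{H+Z}=s_H-\partial_\omega\ln\det(1+S\Omega^\dagger G\Omega)$. Let $\mathcal T(Z)$ be the second-order Taylor polynomial of $\mathcal O$ at $H$. Its terms of order one and two are $O(\delta\mathcal X)$ and $O(\delta^2\mathcal X^2)$. If $\delta\mathcal X\le1/2$, expansion of the logarithm gives
\[
|\mathcal O(H+Z)-\mathcal T(Z)|\le C\delta^3\mathcal X^3 .
\]
If $\delta\mathcal X>1/2$, the same bound holds because $\mathcal O$ is bounded. Finally, $\E\,\mathcal T(Z)$ depends only on the mean and covariance of $Z$, and these agree for the two perturbations. \hfill$\square$

\medskip
Applying the lemma $J$ times compares $\mathcal H^{(J)}$ with $\mathcal H^{(2J)}$, with an error $O(J^{-1/2})$. Summing over $J,2J,4J,\dots$ gives, uniformly in $N$,
\begin{equation}
|\E\,\mathcal O(\mathcal H)-\E\,\mathcal O(\mathcal H^{(J)})|\le CJ^{-1/2}.
\label{exchange}
\end{equation}

Now fix $J$ and let $N\to\infty$. Orthonormalizing the $2J$ Gaussian vectors after the columns of $V$ gives a Haar isometry with $M+2J$ columns, independent of $h$. The Gram matrix tends to the identity. So $\mathcal H^{(J)}$ is a model with $\tau=0$ whose contact matrix converges in probability to the direct sum of $\mathcal D$ and $J$ copies of $\sqrt{\tau/2J}\,\mathcal Y$. Here $\mathcal Y$ has normal block $\diag(1,-1)$ and pairing block $\left(\begin{smallmatrix}0&1\\ \epsilon&0\end{smallmatrix}\right)$.

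By Sec.~\ref{sec:ham}, the function $s_{\mathcal H^{(J)}}$ converges in law to a limit $s^{(J)}$ with level process $\Pi_{w_J}$, where $w_J$ is the weight of this enlarged contact. It is also the limit for an Andreev map, where $s_N(i)=2iZ_N$. Hence (\ref{tight}) bounds $\E|s^{(J)}(i)|$ uniformly in $J$.

By (\ref{g0}), each added block has the scattering matrix $1+2i\pi\nu\sqrt{\tau/2J}\,\mathcal Y+O(1/J)$. The $2J$ new Andreev probabilities are therefore $2\pi^2\nu^2\tau J^{-1}(1+o(1))$, and their sum tends to $\gamma=4\pi^2\nu^2\tau$. It follows that $\Pi_{w_J}\to\Pi_w$. To see this, choose even $N_J\to\infty$ so that the map of size $N_J$ with the $J$th contact is within $1/J$ of $\Pi_{w_J}$, in a metric for convergence in law. Then apply Theorem 1(a) to this sequence of maps.

Finally, take $k=1$ and a cutoff function $\phi$ in (\ref{exchange}), and let $N\to\infty$ and then $J\to\infty$. This shows that $s_{\mathcal H}(i)$ is tight, so the laws of $s_{\mathcal H}$ are tight. Let $s$ be any subsequential limit. Equation (\ref{exchange}), for general $k$ and $\phi$, shows that $s^{(J)}\to s$ in law. The level process of $s$ is thus $\lim_J\Pi_{w_J}=\Pi_w$, which proves Theorem 2. \hfill$\square$

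\begin{thebibliography}{99}
\bibitem{dyson} F. J. Dyson, J. Math. Phys. {\bf 3}, 1199 (1962).
\bibitem{az96} A. Altland and M. R. Zirnbauer, Phys. Rev. Lett. {\bf 76}, 3420 (1996).
\bibitem{az} A. Altland and M. R. Zirnbauer, \emph{Novel symmetry classes in mesoscopic normalconducting-superconducting hybrid structures}, arXiv:cond-mat/9602137; Phys. Rev. B {\bf 55}, 1142 (1997).
\bibitem{hhz} P. Heinzner, A. Huckleberry and M. R. Zirnbauer, Commun. Math. Phys. {\bf 257}, 725 (2005).
\bibitem{ks} N. M. Katz and P. Sarnak, \emph{Random Matrices, Frobenius Eigenvalues, and Monodromy} (AMS, Providence, 1999).
\bibitem{fbmb} K. M. Frahm, P. W. Brouwer, J. A. Melsen and C. W. J. Beenakker, Phys. Rev. Lett. {\bf 76}, 2981 (1996); arXiv:cond-mat/9603146.
\bibitem{been} C. W. J. Beenakker, \emph{Andreev billiards}, arXiv:cond-mat/0406018.
\bibitem{fnh} P. J. Forrester, T. Nagao and G. Honner, Nucl. Phys. B {\bf 553}, 601 (1999).
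\bibitem{kt} M. Katori and H. Tanemura, J. Math. Phys. {\bf 45}, 3058 (2004).
\bibitem{koziy} V. A. Koziy and M. A. Skvortsov, \emph{Crossovers between superconducting symmetry classes}, arXiv:1106.3863.
\bibitem{kk} T. Kanazawa and M. Kieburg, \emph{GUE-chGUE transition preserving chirality at finite matrix size}, arXiv:1804.03985.
\bibitem{akmv} G. Akemann, M. Kieburg, A. Mielke and P. Vidal, J. Stat. Mech. (2019) 023102.
\bibitem{oo} A. Okounkov and G. Olshanski, \emph{Limits of $BC$-type orthogonal polynomials as the number of variables goes to infinity}, Contemp. Math. {\bf 417}, 281 (2006); arXiv:math/0606085. See Theorem 1.4 and Sec.~6.
\bibitem{jsb} Ph. Jacquod, H. Schomerus and C. W. J. Beenakker, Phys. Rev. Lett. {\bf 90}, 207004 (2003).
\bibitem{beyy} P. Bourgade, L. Erd\H os, H.-T. Yau and J. Yin, Commun. Pure Appl. Math. {\bf 69}, 1815 (2016).
\bibitem{cms} C. Cacciapuoti, A. Maltsev and B. Schlein, Probab. Theory Relat. Fields {\bf 163}, 1 (2015); arXiv:1311.0326.
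\bibitem{gw} T. Guhr and H. A. Weidenm\"uller, Ann. Phys. (N.Y.) {\bf 199}, 412 (1990).
\bibitem{pandey} A. Pandey, Chaos Solitons Fractals {\bf 5}, 1275 (1995).
\bibitem{helgason} S. Helgason, \emph{Groups and Geometric Analysis} (Academic Press, Orlando, 1984), Chap.~V, Theorem 4.1.
\bibitem{ps} A. Pandey and P. Shukla, J. Phys. A {\bf 24}, 3907 (1991).
\bibitem{iw} M. Ishikawa and M. Wakayama, Linear Multilinear Algebra {\bf 39}, 285 (1995).
\bibitem{rains} E. M. Rains, \emph{Correlation functions for symmetrized increasing subsequences}, arXiv:math/0006097.
\bibitem{tw} C. A. Tracy and H. Widom, J. Stat. Phys. {\bf 92}, 809 (1998).
\bibitem{aw} M. Aizenman and S. Warzel, Probab. Theory Relat. Fields {\bf 163}, 61 (2015).
\bibitem{lindeberg} J. W. Lindeberg, Math. Z. {\bf 15}, 211 (1922); for random matrices see S. Chatterjee, Ann. Probab. {\bf 34}, 2061 (2006).
\end{thebibliography}
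\end{document}
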